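# When Do Longer Messages Help Distributed Uniformity Testing?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each of $k$ players draws $q$ samples from an unknown distribution on $n$ elements and sends $\ell$ bits to a referee, who must tell the uniform distribution from those at distance at least $\varepsilon$ from it. Tight bounds were known when each player has one sample, sends one bit, or has far more than $n$ samples. For general $q$ and $\ell$, Meir, Minzer and Oshman proved a lower bound that decays exponentially in $\ell$, and asked whether this decay is real.

We determine the optimal number of players, up to absolute constant factors, for all $n,q\ge 2$, $\ell\ge1$ and $\varepsilon\le 1/128$. We do so in three models: private coins, public coins, and sequential interaction in which each player speaks once. In each model the answer is the smaller of two terms. The first is achieved by a one-bit tester in which players only count their own collisions, and it does not depend on $\ell$. The second comes from comparing the data of different players, and we find how it depends on $\ell$.

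It follows that messages of polynomial length can be no better than single bits. It also follows that sequential interaction can beat public coins, which is known to be impossible with one sample per player. The largest possible saving is a factor of $\Theta(\sqrt{\log n/\log\log n})$.

**KEYWORDS:** distributed computing, uniformity testing, communication constraints, level-one inequalities

## 1 INTRODUCTION

A uniformity tester receives samples from an unknown distribution $p$ on $[n]$. It must accept if $p$ is the uniform distribution $U_n$, and reject if $\|p-U_n\|_1\ge\varepsilon$. A single machine needs $\Theta(\sqrt n/\varepsilon^2)$ samples for this task [18]. Testing identity to any fixed distribution reduces to it, sample by sample [14].

In a network the samples are spread among many nodes, and each node can send only a summary of what it saw. There are then three resources: the number $k$ of players, the number $q$ of samples per player, and the length $\ell$ of a message. The basic question about the model is how they trade off.

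**Two ways to find evidence.** A non-uniform distribution reveals itself by producing too many repeated samples. A tester can look for repetitions *locally*, inside each player's data, and combine the players' verdicts [13, 16]. It can also look for them *globally*, by having the players describe their data well enough for the referee to compare them [4, 11]. There are many more global pairs of samples than local ones, but comparing them costs communication. A priori, a protocol that mixes the two kinds of evidence might beat both.

**What was known.** The trade-off was understood on three boundaries of the parameter space.

- For $q=1$ and $2^\ell\le n$, the optimal number of players is $\Theta(n^{3/2}/(2^\ell\varepsilon^2))$ with private coins and $\Theta(n/(2^{\ell/2}\varepsilon^2))$ with public coins [3, 4]. Sequential interaction does not help [2].
- For $q\gg (kn\log n)^2$, the problem is asymptotically equivalent to a Gaussian one, and the gain from $\ell$ bits is only polynomial in $\ell$ [20, 21].
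- For $\ell=1$, Meir, Minzer and Oshman [17] proved that $k=\Omega(\min\{n/(q^2\varepsilon^4),\,n/(q\varepsilon^2)\})$. The first term matches the local tester of [13].

For longer messages the bound of [17] loses a factor $2^\ell$, and that paper leaves open whether such a loss is necessary. We answer three questions.

1. How many players are needed, as a function of $n,q,\ell$ and $\varepsilon$?
2. How long must the messages be before any protocol beats the local one?
3. Does it help if players hear the earlier messages?

**Our techniques.** As in [17], we expand the likelihood ratio of a player's samples by degree. We then order the resulting terms as *positive semidefinite kernels*, an order that is preserved when we multiply over players. This lets us give the referee everything of degree at least two, with no communication constraint. That gift turns out to be worth no more than the local collision counts. The message length therefore enters only at degree one, through a single $n\times n$ matrix per player.

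We prove two sharp level-one inequalities for this matrix, one for its Frobenius norm and one for its trace. They are attained by different kinds of messages. The Frobenius norm is attained by describing a small part of the domain accurately. The trace can be made larger by naming the *most frequent* elements of a bigger part. This difference is the source of the gain from interaction. Our testers use both kinds of messages.

**Contributions.** Put $\lambda=q/n$ and $L=\min\{\ell,\ \ln(e+n/\ell)\}$, and define

$$
r=\min\Big\{n,\ 2^\ell,\ \frac{\ell}{\lambda\ln(1+1/\lambda)}\Big\},\qquad
R=\min\Big\{n,\ 2^\ell,\ \ell+\frac{\ell L}{\lambda\ln^2(e+L/\lambda)}\Big\}.
$$

Roughly, $r$ is the number of domain elements that one player can monitor with $\ell$ bits. It grows exponentially until $\ell\approx\log_2(n/q)$, and then linearly until it reaches $n$. The quantity $R$ also gives credit for spotting unusually frequent elements.

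Let $k_{\rm priv}$, $k_{\rm pub}$ and $k_{\rm seq}$ be the least number of players in a private-coin, public-coin and sequential tester, respectively. The models are defined in Section 2.

**Theorem 1.1.** *For all integers $n,q\ge2$ and $\ell\ge1$, and all $0<\varepsilon\le 1/128$,*

$$
k_{\rm priv}=\Theta\Big(1+\min\Big\{\frac{n}{q^2\varepsilon^4},\ \frac{n^{3/2}}{q\varepsilon^2R}\Big\}\Big),
$$

$$
k_{\rm pub}=\Theta\Big(1+\min\Big\{\frac{n}{q^2\varepsilon^4},\ \frac{n}{q\varepsilon^2\sqrt r}\Big\}\Big),
$$

$$
k_{\rm seq}=\Theta\Big(1+\min\Big\{\frac{n}{q^2\varepsilon^4},\ \frac{n}{q\varepsilon^2\sqrt R}\Big\}\Big).
$$

*The implied constants are absolute. The bound $O(1+n/(q^2\varepsilon^4))$ is achieved with private coins and one-bit messages that depend only on each player's own collision count.*

The case $q=1$, where there are no local collisions, is the one settled in [2, 3, 4].

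Theorem 1.1 answers the question of [17]. The first term does not decay with $\ell$ at all, and the second decays exponentially only for about $\log_2(n/q)$ bits. Here is one consequence.

**Corollary 1.2.** *Fix a constant $\varepsilon\le1/128$. If $n^{1/3}\le q\le \sqrt n$ and $\ell\le q^3\ln n/n$, then $\Theta(n/q^2)$ players are necessary and sufficient in all three models.*

For example, when $q=n^{0.4}$, sequential messages of $n^{0.2}$ bits save at most a constant factor over simultaneous single bits. For this $q$, the bound of [17] is already trivial at $\ell=0.2\log_2 n$.

Theorem 1.1 also determines how much sequential interaction can save.

**Corollary 1.3.** *In the range of Theorem 1.1, as $n\to\infty$,*

$$\sup_{q,\ell,\varepsilon}\ \frac{k_{\rm pub}}{k_{\rm seq}}=\Theta\Big(\sqrt{\frac{\log n}{\log\log n}}\Big).$$

*The ratio is $O(1)$ whenever $q\le n^{0.99}$ or $q\ge n\ln n$.*

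Two rounds of interaction suffice for the optimal sequential bound. We make no claim about protocols in which the same player speaks several times.

### 1.1 Related Work

Acharya, Canonne and Tyagi [3] showed that single-sample testing is governed by norms of a matrix attached to each message. They also introduced the idea of defeating a private-coin protocol by perturbing along its small eigenvectors. We follow both ideas. With one sample the likelihood ratio has degree one, so the higher-degree terms that we must control do not arise there.

Barnes, Han and Özgür [7] bound the trace of the Fisher information of a short message using the tails of the score. Our Lemma 4.3 refines this approach for histograms. Acharya et al. [1] studied *learning* with $q$ samples and $\ell$ bits. They obtained rates that are tight up to logarithmic factors in most regimes, and found a transition from exponential to polynomial dependence on $\ell$.

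Rates that are a minimum of a local and a global term appear in the work of Szabó, Vuursteen and van Zanten [20] on Gaussian means; see also [10]. Vuursteen [21] transferred those rates to discrete distributions when $kn\log n/\sqrt q\to0$. Canonne, Gentle and Singhal [9] gave one-bit testers with $O(n/(q\varepsilon^2))$ players using public coins, and $\tilde O(n^{3/2}/(q\varepsilon^2))$ players using private coins.

Diakonikolas, Gouleakis, Kane and Rao [11] study the *total* communication of one-pass protocols with several samples per player. Their upper and lower bounds match in a range with $q\ll\varepsilon^{4/3}n^{0.3}$. Our sequential lower bound follows the outline of [2, 5, 11], in which each player's progress is bounded by the information gathered earlier about the perturbation. The use of a log-Sobolev inequality to bound mutual information by Fisher information is taken from [6].

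Our two-round tester first learns about the perturbation and then checks what it learned. So do the bipartite tester of [11] and the tester in [2] that separates interactive from public-coin protocols for "leaky-query" channels.

## 2 PRELIMINARIES

**The models.** Each player receives $q$ independent samples from $p$ and sends one $\ell$-bit message. Different players may use different algorithms. The referee has no samples. It must accept $U_n$ with probability at least $2/3$, and reject every $\varepsilon$-far distribution with probability at least $2/3$.

In a *private-coin* protocol, a message depends only on the player's samples and own coins. In a *public-coin* protocol it may also depend on a random string known to everyone. In a *sequential* protocol the players speak in order, and a message may depend on the public string and on all earlier messages.

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants. We write $\mathrm D(\cdot\|\cdot)$ for KL divergence.

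We write distributions as $p_\theta(i)=(1+\theta_i)/n$, with $\theta\perp\mathbf 1$. Then $p_\theta$ is $\varepsilon$-far exactly when $\|\theta\|_1\ge\varepsilon n$. Let $\theta(S)=\sum_{i\in S}\theta_i$, and let

$$\xi=\|\theta\|_2^2/n,\qquad s=\lambda\varepsilon^2 .$$

In this notation, the local term of Theorem 1.1 is $1/(ns^2)$. The three global terms are $\sqrt n/(sR)$, $1/(s\sqrt r)$ and $1/(s\sqrt R)$.

**Deviations of a count.** Define

$$\phi(y)=|y|\ln(1+|y|/\lambda),\qquad \psi(x)=\lambda x+\frac{x^2}{\ln^2(e+x/\lambda)} .$$

The third term in the definition of $R$ equals $\ell\psi(L)/(\lambda L)$. On the positive reals, the functions $\phi$, $\psi$ and $y^2/\phi(y)$ are increasing. For $b\ge1$,

$$b\,\phi(y)\le\phi(by)\le b^2\phi(y),\qquad \psi(bx)\le b^2\psi(x),\qquad \phi^{-1}(x)^2\asymp\psi(x). \tag{1}$$

The last relation follows by considering $x\le\lambda$ and $x\ge\lambda$ separately.

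**Probabilistic tools.** We use the Paley–Zygmund inequality in this form: if $Z\ge0$ and $\operatorname{var}Z\lesssim(\mathbb EZ)^2$, then $\Pr[Z\ge\mathbb EZ/2]\ge c$.

The entries of a histogram of independent samples are *negatively associated*, as are the entries of several independent histograms [12]. That is, increasing functions of disjoint sets of entries are non-positively correlated.

**Fact 2.1** ([22, Theorem 9]). *Let $X\sim\mathrm{Bin}(t,w)$ with $t\ge2$ and $w\le1/2$, and let $\mu=tw$. Then $\Pr[X\le\mu]\ge c$. If $0\le x\le t/4$ and $\mu+x\ge1$, then*
$$\Pr[X\ge\mu+x]\ge c\exp\big(-Cx\ln(1+x/\mu)\big).$$

In [22] the exponent is written as a constant times $t\,\mathrm D(w+x/t\,\|\,w)$. This quantity is at most $2x^2/\mu$, and also at most $(\mu+x)\ln(1+x/\mu)$, which gives the form above.

**Fact 2.2.** *Draw $T\ge2$ samples from a distribution $\pi$ on $D$ points, and let $Z$ be the number of colliding pairs. Put $v=\binom T2/D$ and $\Delta=vD\|\pi-U_D\|_2^2$. Then*
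$$\mathbb EZ=v+\Delta,\qquad \operatorname{var}Z\lesssim v+(1+\sqrt v)\Delta+\Delta^{3/2}.$$
*If $\pi$ is uniform, then $\mathbb E(Z-v)^4\lesssim v+v^2$.*

*Proof.* The mean is immediate. Expanding over pairs gives $\operatorname{var}Z\le\mathbb EZ+T^3\operatorname{var}_{i\sim\pi}\pi(i)$. Write $\pi=(1+\theta)/D$. The last term is at most
$$(T/D)^3\big(\|\theta\|_2^2+\|\theta\|_2^3\big)\lesssim\sqrt v\,\Delta+\Delta^{3/2}.$$

For the fourth moment, write $Z-v$ as a sum of centered collision indicators, and expand over multigraphs with four edges. A multigraph with a vertex of degree one contributes zero. Any other contributes $O(D^{-f})$, where $f$ is the number of edges in a spanning forest. The surviving shapes are a quadruple edge, two double edges, a triangle with a double edge, and a four-cycle. Their total is $O(T^2/D+T^4/D^2)$. □

## 3 THE HARD DISTRIBUTIONS

Against private coins we must place the perturbation in a subspace that depends on the protocol, while keeping every coordinate bounded. We therefore replace the random signs of [18] by a truncated Gaussian.

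Let $V\subseteq\mathbf 1^\perp$ be a subspace of dimension at least $n/2$, and put $\sigma=16\varepsilon$. Let $g$ be a standard Gaussian vector in $V$, scaled by $\sigma$. Define $\nu_V$ to be the law of $g$ conditioned on $\|g\|_\infty\le4\sigma$. Since $4\sigma\le1/2$, each $\theta$ in its support defines a distribution $p_\theta$.

**Claim 3.1.** *If $\theta\sim\nu_V$, then $p_\theta$ is $\varepsilon$-far from uniform with probability at least $1-e^{-n/40}$.*

*Proof.* Each $g_i$ has variance at most $\sigma^2$. Šidák's inequality [19] gives
$$\Pr[\|g\|_\infty\le4\sigma]\ge\prod_i\Pr[|g_i|\le4\sigma]\ge e^{-n/1000}.$$
A chi-squared variable with $D$ degrees of freedom is at most $D/2$ with probability at most $e^{-D/16}$ [15]. Hence $\Pr[\|g\|_2^2\le\sigma^2n/4]\le e^{-n/32}$, and under $\nu_V$ this event has probability at most $e^{-n/40}$. Outside it, $\|\theta\|_1\ge\|\theta\|_2^2/(4\sigma)\ge\varepsilon n$. □

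The measure $\nu=\nu_V$ is a Gaussian restricted to a symmetric convex set. It is therefore centered and strongly log-concave, and satisfies the usual Gaussian inequalities.

**Fact 3.2** (see [8]). *The following hold.*

1. *For every vector $a$, $\ \mathbb E_\nu e^{\langle a,\theta\rangle}\le e^{\sigma^2\|a\|_2^2/2}$.*
2. *Every measure $\nu'$ has a coupling with $\nu$ in which $\mathbb E\|\theta'-\theta\|_2^2\le2\sigma^2\,\mathrm D(\nu'\|\nu)$.*
3. *For smooth $f>0$, $\ \mathbb E_\nu\big[f\ln (f/\mathbb E_\nu f)\big]\le\frac{\sigma^2}2\,\mathbb E_\nu\big[\|\nabla f\|_2^2/f\big]$, with the gradient taken in $V$.*

Let $M$ be a matrix with $2\sigma^2\|M\|_F^2<1$. Write $e^{\|x\|_2^2}=\mathbb E\,e^{\sqrt2\langle z,x\rangle}$ for a standard Gaussian vector $z$, and apply item 1. This gives

$$\mathbb E_\nu e^{\|M\theta\|_2^2}\le\det(I-2\sigma^2MM^{\top})^{-1/2}\le(1-2\sigma^2\|M\|_F^2)^{-1/2}. \tag{2}$$

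**The two experiments.** Given a protocol, let $\mathbb Q$ be the law of the messages under $U_n$. Let $\mathbb P$ be their law when we first draw $\theta\sim\nu_V$ and then give all players samples from $p_\theta$. For $n\ge200$, Claim 3.1 shows that a correct tester has

$$d_{\rm TV}(\mathbb P,\mathbb Q)\ge0.3. \tag{3}$$

If the protocol has public coins and $V=\mathbf 1^\perp$, then (3) holds for some fixing of those coins.

## 4 VIEWING A PLAYER'S MESSAGE AS A MATRIX

Consider one player, with histogram $N\in\mathbb Z^n$ and a possibly randomized message $Y$. When the samples come from $p_\theta$, define

$$\bar N=N-\mathbb E_\theta N,\qquad \hat N=\mathbb E_\theta[\bar N\mid Y],\qquad H_\theta=\mathbb E_\theta\big[\hat N\hat N^{\top}\big].$$

Thus $\hat N$ is the referee's best estimate of the centered histogram. We write $H=H_0$. This matrix plays the role of the level-one Fourier weight of the message. If $Y$ has $\ell$ bits, then

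$$H_\theta\mathbf 1=0,\qquad 0\preceq H_\theta\preceq\operatorname{cov}(N)\preceq\operatorname{diag}(\mathbb E_\theta N),\qquad\operatorname{rank}H_\theta\le\min\{n,2^\ell\}. \tag{4}$$

### 4.1 The Main Lemmas

The first lemma says that when there are too few players to count local collisions, a tester must succeed at level one. It places no restriction on the length of the messages.

**Lemma 4.1.** *Consider a private-coin protocol whose players have matrices $H^{(1)},\dots,H^{(k)}$. Let $\Pi$ be the orthogonal projection onto $V$, and let $H_V=\Pi\big(\sum_jH^{(j)}\big)\Pi$. There is an absolute constant $c>0$ such that if $kns^2\le c$ and $\varepsilon^2\|H_V\|_F\le c$, then $d_{\rm TV}(\mathbb P,\mathbb Q)\le0.2$.*

The other two lemmas bound what $\ell$ bits can achieve at level one.

**Lemma 4.2.** *Every $\ell$-bit message satisfies $\|H\|_F^2\lesssim\lambda^2r$.*

**Lemma 4.3.** *If $\|\theta\|_\infty\le1/2$, every $\ell$-bit message satisfies $\operatorname{tr}H_\theta\lesssim\lambda R$.*

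## 5 PROOFS OF THE MAIN LEMMAS

### 5.1 Proof of Lemma 4.1

For kernels $K,K'$ on the support of $\nu_V$, write $K\preceq K'$ if $K'-K$ is positive semidefinite. We use two properties of this order.

- If $0\preceq K_j\preceq K'_j$ for all $j$, then $\prod_jK_j\preceq\prod_jK_j'$. This follows from the Schur product theorem.
- If $K\preceq K'$ and $\theta,\theta'$ are i.i.d., then $\mathbb EK(\theta,\theta')\le\mathbb EK'(\theta,\theta')$.

For a family $f_\theta$ of random variables, let $K_f(\theta,\theta')=\mathbb E_0[f_\theta f_{\theta'}]$, with the expectation taken under $U_n$. Every such kernel is positive semidefinite.

The likelihood ratio of one player's samples $x_1,\dots,x_q$ is
$$\prod_{i=1}^q(1+\theta_{x_i})=1+\langle\theta,\bar N\rangle+h_\theta,$$
where $h_\theta$ collects the terms of degree at least two. The three summands are orthogonal. So, with $u=\lambda\langle\theta,\theta'\rangle$,
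$$K_h(\theta,\theta')=(1+u/q)^q-1-u\le e^u-1-u. \tag{5}$$

The likelihood ratio of the $j$-th message is $1+a_\theta+b_\theta$, where $a_\theta=\langle\theta,\hat N\rangle$ and $b_\theta=\mathbb E_0[h_\theta\mid Y_j]$. Both have mean zero, and $K_a(\theta,\theta')=\theta^{\top}H^{(j)}\theta'$. We have the identities
$$2K_a+2K_b-K_{a+b}=K_{a-b},\qquad K_h-K_b=K_{h-b}.$$
Hence the kernel $K^{(j)}=1+K_{a+b}$ of the $j$-th message satisfies
$$K^{(j)}\preceq1+2K_a+2K_h\preceq e^{2K_a}(1+2K_h).$$
The exponential is taken pointwise, and the last step follows from its power series.

Given $\theta$, the messages are independent. Therefore, for independent $\theta,\theta'\sim\nu_V$,
$$1+\chi^2(\mathbb P\|\mathbb Q)=\mathbb E\prod_jK^{(j)}(\theta,\theta')\le\mathbb E\Big[e^{2\theta^{\top}H_V\theta'}(1+2K_h)^k\Big].$$

Next, $1\le1+2K_h\le e^{2u^2}$ pointwise. The lower bound is Bernoulli's inequality. The upper bound follows from (5), using $e^u-1-u\le u^2$ when $u\le1$ and $2e^u-1\le e^{2u}$ when $u\ge1$. By Cauchy–Schwarz,
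$$\big(1+\chi^2(\mathbb P\|\mathbb Q)\big)^2\le\mathbb E\,e^{4\theta^{\top}H_V\theta'}\cdot\mathbb E\,e^{4k\lambda^2\langle\theta,\theta'\rangle^2}.$$

By Fact 3.2(1) and (2), the first factor is at most
$$\mathbb E\,e^{8\sigma^2\|H_V\theta'\|_2^2}\le(1-16\sigma^4\|H_V\|_F^2)^{-1/2}.$$
For the second factor, fix $\theta'$ and apply (2), using $\|\theta'\|_2^2\le16\sigma^2n$. This gives the bound $(1-128kn\lambda^2\sigma^4)^{-1/2}$.

If $c$ is small enough, then $\chi^2\le0.16$, and so $d_{\rm TV}\le\frac12\sqrt{\chi^2}\le0.2$. □

### 5.2 Proof of Lemma 4.2

We first record an inequality that holds under any $p_\theta$. With $\lambda_i=\mathbb E_\theta N_i$, every vector $a$ satisfies
$$\mathbb E_\theta e^{\langle a,\bar N\rangle}\le\exp\Big(\sum_i\lambda_i(e^{a_i}-1-a_i)\Big). \tag{6}$$
This follows from $(\sum_ip_ie^{a_i})^q\le\exp(q\sum_ip_i(e^{a_i}-1))$.

Let $\iota(y)=\ln(1/\Pr[Y=y])$, so that $\mathbb E\,\iota(Y)\le\ell$. By Jensen's inequality, the left side of (6) is at least $\Pr[Y=y]\,e^{\langle a,\hat N(y)\rangle}$. Hence, for every $y$ and $a$,
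$$\langle a,\hat N(y)\rangle\le\iota(y)+\sum_i\lambda_i(e^{a_i}-1-a_i). \tag{7}$$

Now take $\theta=0$, and let $F=\|H\|_F^2=\mathbb E\langle H\hat N,\hat N\rangle$. We choose $a$ so that $F$ appears on both sides of (7). Put
$$\gamma=\ln\Big(1+\frac1{2\lambda}\Big),\qquad \Gamma=e^\gamma-1-\gamma,\qquad a=\frac\gamma\lambda H\hat N(y).$$
Then $\lambda\Gamma\le1/2$. Also $\lambda\Gamma\le\lambda\gamma(e^\gamma-1)/2=\gamma/4$.

Let $v_i$ be the $i$-th column of $H/\lambda$, so that $a_i=\gamma\langle v_i,\hat N\rangle$. By (4), $\|v_i\|_2\le1$. Moreover, $\sum_i\|v_i\|_2^2=F/\lambda^2$.

For $|x|\le1$ we have $e^{\gamma x}-1-\gamma x\le\Gamma x^2$. Jensen's inequality and (6) therefore give
$$\mathbb E\,e^{a_i}\le\mathbb E\,e^{\gamma\langle v_i,\bar N\rangle}\le e^{\lambda\Gamma\|v_i\|_2^2}\le1+2\lambda\Gamma\|v_i\|_2^2\le1+\frac\gamma2\|v_i\|_2^2 .$$
Since $\mathbb Ea_i=0$, averaging (7) over $y$ yields
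$$\frac\gamma\lambda F\le\ell+\frac\gamma{2\lambda}F .$$
Thus $F\le2\lambda\ell/\gamma\le4\lambda\ell/\ln(1+1/\lambda)$. Finally, (4) gives $F\le\lambda^2\min\{n,2^\ell\}$. □

### 5.3 Proof of Lemma 4.3

Here $\lambda_i\in[\lambda/2,3\lambda/2]$, so (4) gives $\operatorname{tr}H_\theta\lesssim\lambda\min\{n,2^\ell\}$. It remains to prove that $\mathbb E\|\hat N\|_2^2\lesssim\ell\psi(L)/L$.

Optimize (7) over $a$, and use $(1+x)\ln(1+x)-x\ge\frac12|x|\ln(1+|x|)$ for $x\ge-1$. Applying the same calculation to (6) gives a tail bound. We obtain
$$\sum_i\phi(\hat N_i)\le C\iota(Y),\qquad\Pr[|\bar N_i|\ge x]\le2e^{-c\phi(x)}. \tag{8}$$

**Case $L=\ell$.** Let $z=\phi^{-1}(C\iota(Y))$. By (8), $|\hat N_i|\le z$ for every $i$. Since $x^2/\phi(x)$ is increasing,
$$\|\hat N\|_2^2\le\frac{z^2}{\phi(z)}\sum_i\phi(\hat N_i)\le z^2\lesssim\psi(\iota(Y))\le\Big(1+\frac{\iota(Y)}\ell\Big)^2\psi(\ell).$$
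As $\Pr[\iota(Y)>x]\le2^\ell e^{-x}$, the expectation of the right side is $O(\psi(\ell))$.

**Case $L=\ln(e+n/\ell)$.** Let $z=\phi^{-1}(KL)$ for a large constant $K$, so that $z^2\asymp\psi(L)$. By (8), the coordinates with $|\hat N_i|\le2z$ contribute at most
$$\frac{(2z)^2}{\phi(2z)}\cdot C\,\mathbb E\iota(Y)\lesssim\frac{\ell z^2}L.$$

Each remaining coordinate satisfies $\hat N_i^2\le4(|\hat N_i|-z)_+^2$. By (1) and (8), $\Pr[|\bar N_i|\ge bz]\le2e^{-bL}$ for all $b\ge1$. Jensen's inequality then gives
$$\mathbb E(|\hat N_i|-z)_+^2\le\mathbb E(|\bar N_i|-z)_+^2\le4z^2e^{-L}/L^2 .$$
Since $ne^{-L}\le\ell$, these coordinates also contribute $O(\ell z^2/L)$. □

## 6 APPLYING THE LEMMAS

We now prove the lower bounds of Theorem 1.1. If $n<200$, all three expressions are $\Theta(1+1/s)$, and the centralized bound $kq\gtrsim1/\varepsilon^2$ suffices. Assume from now on that $n\ge200$.

### 6.1 Simultaneous Protocols

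We may assume $kns^2\le c$, since otherwise there is nothing to prove. By (3) and Lemma 4.1, a correct tester then has $\varepsilon^2\|H_V\|_F\gtrsim1$.

**Public coins.** Take $V=\mathbf 1^\perp$, and fix the public coins so that (3) holds. Lemma 4.2 gives $\|H_V\|_F\lesssim k\lambda\sqrt r$. Hence $k\gtrsim1/(s\sqrt r)$.

**Private coins.** By Lemma 4.3, the matrix $\sum_jH^{(j)}$ has trace $O(k\lambda R)$. Consider its restriction to $\mathbf 1^\perp$, and let $V$ be spanned by eigenvectors for the $\lceil n/2\rceil$ smallest eigenvalues. Each of these eigenvalues is $O(k\lambda R/n)$, so $\|H_V\|_F\lesssim k\lambda R/\sqrt n$. Hence $k\gtrsim\sqrt n/(sR)$. □

### 6.2 Sequential Protocols

Take $V=\mathbf 1^\perp$ and $\nu=\nu_V$, and fix the public coins so that (3) holds. Let $Y=(Y_1,\dots,Y_k)$ be the transcript.

**The transcript reveals little about $\theta$.** Let $f_y(\theta)=\Pr_\theta[Y=y]$. Apply Fact 3.2(3) to each nonzero $f_y$ and sum over $y$. This gives
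$$I(\theta;Y)\le\frac{\sigma^2}2\,\mathbb E\|\nabla\ln f_Y(\theta)\|_2^2 .$$
For fixed $\theta$, the gradient is the sum of the martingale differences $\nabla\ln\Pr_\theta[Y_j\mid Y_{<j}]$.

Fix $Y_{<j}$, and let $\hat N$ be the estimate associated with the message of player $j$. The $j$-th difference is the projection onto $V$ of the vector $(\hat N_i/(1+\theta_i))_i$. By Lemma 4.3, its expected squared norm is $O(\lambda R)$. Therefore
$$I(\theta;Y)\lesssim ksR. \tag{9}$$

**A player who knows little makes little progress.** For a measure $\nu'$ on perturbations, let $P_{\nu'}=\mathbb E_{\theta\sim\nu'}[p_\theta^q]$. On the support of $\nu$,
$$\mathrm D(p_{\theta'}^q\|p_\theta^q)\le q\chi^2(p_{\theta'}\|p_\theta)\le2\lambda\|\theta'-\theta\|_2^2 .$$
Joint convexity and Fact 3.2(2) give $\mathrm D(P_{\nu'}\|P_\nu)\le4\lambda\sigma^2\,\mathrm D(\nu'\|\nu)$. Also, by Fact 3.2(1),
$$\mathbb E_{P_\nu}[P_\nu/U_n^q]=\mathbb E\big(1+\langle\theta,\theta'\rangle/n\big)^q\le\mathbb E\,e^{\lambda\langle\theta,\theta'\rangle}\le e^{8n\lambda^2\sigma^4}.$$

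The variational formula for KL divergence states that $\mathbb E_{P'}f\le\mathrm D(P'\|P)+\ln\mathbb E_Pe^f$. Using it with $f=\ln(P_\nu/U_n^q)$, we get
$$
\begin{aligned}
\mathrm D(P_{\nu'}\|U_n^q)&=\mathrm D(P_{\nu'}\|P_\nu)+\mathbb E_{P_{\nu'}}\ln\frac{P_\nu}{U_n^q}\\
&\le2\,\mathrm D(P_{\nu'}\|P_\nu)+8n\lambda^2\sigma^4\ \lesssim\ s\,\mathrm D(\nu'\|\nu)+ns^2 .
\end{aligned}\tag{10}
$$

Under $\mathbb P$ and given $Y_{<j}$, the samples of player $j$ have law $P_{\nu'}$, where $\nu'$ is the posterior of $\theta$. The expectation of $\mathrm D(\nu'\|\nu)$ is $I(\theta;Y_{<j})$. The chain rule, data processing, (10) and (9) give
$$\mathrm D(\mathbb P\|\mathbb Q)\lesssim\sum_{j=1}^k\big(s\,I(\theta;Y_{<j})+ns^2\big)\lesssim k^2s^2R+kns^2 .$$
By (3) and Pinsker's inequality, the left side is at least $0.18$. Hence $k\gtrsim\min\{1/(ns^2),\,1/(s\sqrt R)\}$. □

## 7 THE MATCHING TESTERS

Say that a family of distributions is *detectable with $k$ players* if, for some absolute constant $\alpha>0$, a protocol with $O(k)$ players rejects $U_n$ with probability at most $\alpha$ and rejects each member of the family with probability at least $2\alpha$. Constantly many repetitions reduce both errors to any desired constant. In particular, a union of constantly many detectable families is detectable.

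### 7.1 Testers That Send One Bit

The following lemma uses one-bit messages to detect a shift in the mean of a statistic. It assumes a fourth-moment bound only under the uniform distribution.

**Lemma 7.1.** *Let $X$ be a real function of a player's samples, and let $v,\Delta>0$. Suppose that under $U_n$,*
$$\mathbb EX=0,\qquad\mathbb E|X|\lesssim v,\qquad\mathbb EX^4\lesssim v+v^2.$$
*Then the distributions $p$ satisfying*
$$|\mathbb E_pX|\ge\Delta,\qquad\mathbb E_pX^2\lesssim v+|\mathbb E_pX|+|\mathbb E_pX|^2$$
*are detectable with $1+v/\Delta^2+1/\Delta$ players, using private coins and one-bit messages.*

*Proof.* Dividing $X$ by $\max\{1,\sqrt v\}$ reduces the claim to the case $v\le1$. We may also assume $\Delta\le1$. Under $U_n$, the first, second and fourth absolute moments are now $O(v)$.

Let $f_0(x)=\min\{x_+,1\}$, and for $j\ge1$ let $f_j(x)=\min\{(x-2^{j-1})_+,2^{j-1}\}$. Then $\sum_{j\le J}f_j(x)=\min\{x_+,2^J\}$. A player of type $(j,\pm)$ sends $1$ with probability $2^{-j}f_j(\pm X)$. Let $a_j^\pm$ and $b_j^\pm$ be the means of this bit under $U_n$ and under $p$. The moment bounds give $a_j^\pm\lesssim v16^{-j}$.

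Choose $J$ so that $2^J$ is a large constant times $1+v/\Delta$, and put
$$\eta_j=c\Delta2^{-j}\big(2^{-j/2}+2^{-(J-j)/2}\big).$$
We claim that $|b_j^\pm-a_j^\pm|\ge\eta_j$ for some type with $j\le J$. Let $\mu=\mathbb E_pX$, and let $j_0$ be a large constant, fixed before $J$.

- Suppose $|\mu|\ge2^{j_0+1}$. Paley–Zygmund gives $\Pr_p[|X|\ge2^{j_0}]\ge c$, with $c$ independent of $j_0$. So one of $b_{j_0}^\pm$ is at least $c/4$, while $a^\pm_{j_0}\lesssim16^{-j_0}$. The claim holds with $j=j_0$.
- Otherwise, clipping $X$ to $[-2^J,2^J]$ changes each of its two means by at most $\mathbb EX^2/2^J\le|\mu|/4$. Thus $\sum_{j\le J,\pm}2^j|b_j^\pm-a_j^\pm|\ge\Delta/2$. The claim follows because $\sum_{j\le J,\pm}2^j\eta_j<\Delta/2$ for small $c$.

Assign to each type
$$k_j=\Big\lceil K\Big(\frac{2^{j/2}v16^{-j}}{\eta_j^2}+\frac1{\eta_j}\Big)\Big\rceil$$
players, for a large constant $K$. Reject if the average bit of some type differs from $a_j^\pm$ by at least $\eta_j/2$.

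By Chebyshev's inequality, $U_n$ is rejected with probability $O(\sum_j2^{-j/2}/K)$. Under $p$, the type given by the claim fails to reject with probability at most
$$\frac{4b_j^\pm}{k_j(b_j^\pm-a_j^\pm)^2}\le\frac4{k_j}\Big(\frac{a_j^\pm}{\eta_j^2}+\frac1{\eta_j}\Big)\lesssim\frac1K .$$
Finally,
$$\sum_jk_j\lesssim\sum_{j\le J}\Big(\frac{v2^{-j/2}}{\Delta^2}+\frac{2^{(j+J)/2}}\Delta\Big)\lesssim\frac v{\Delta^2}+\frac1\Delta .\qquad\square$$

**Corollary 7.2.** *The following families are detectable with one-bit messages.*

1. *For $\xi_0\le1$, the family $\{\xi\ge\xi_0\}$, with $1+n/(q^2\xi_0^2)$ players and private coins.*
2. *For a known set $S$ with $|S|\le u$, and $0<G\lesssim u$, the family $\{|\theta(S)|\ge G\}$, with $1+u/(\lambda G^2)$ players.*
3. *For $\xi_0\lesssim n$, the family $\{\xi\ge\xi_0\}$, with $1+1/(\lambda\xi_0)$ players and public coins.*

*Proof.* For item 1, let $v=\binom q2/n$, let $X$ be the collision count minus $v$, and let $\Delta=v\xi_0$. Fact 2.2 gives the second- and fourth-moment hypotheses of Lemma 7.1, and $\mathbb E|X|\le2v$ under $U_n$.

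For item 2, let $X$ be the number of samples in $S$ minus $\lambda|S|$. Take $v=\lambda u$ and $\Delta=\lambda G$. The hypotheses follow from the moments of a binomial variable.

For item 3, choose $S\subseteq[n]$ uniformly at random. Since $\theta\perp\mathbf 1$, we have $\theta(S)=\frac12\sum_i\pm\theta_i$ with independent signs. So $|\theta(S)|\ge\sqrt{n\xi}/4$ with constant probability, and we apply item 2. (Hashing by a random set is the idea used in [4, 9].) □

Every $\varepsilon$-far distribution has $\xi\ge\varepsilon^2$. Item 1 therefore gives the bound $O(1+1/(ns^2))$ in all three models.

It remains to achieve the global terms. If $s>n^{-1/2}$, the local tester already uses $O(1)$ players, so we assume that
$$s\le n^{-1/2}. \tag{11}$$
We also assume that $n$ is a power of two. To arrange this, the players mix their samples with uniform samples from fewer than $n$ new elements. This changes $\varepsilon,\lambda,r$ and $R$ by constant factors only.

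### 7.2 Reporting Frequent Elements

Give each element $i$ a *shadow* $i'$. Each player replaces each of its samples, independently with probability $1/2$, by a uniformly random shadow. Now $i$ has probability $(1+\theta_i)/(2n)$, while $i'$ has the known probability $1/(2n)$.

A *block* consists of $B$ elements together with their $B$ shadows. To *report* on a block, a player takes its first $t$ samples that fall in the block and names the most frequent value, breaking ties at random. If fewer than $t$ samples fall in the block, the report is *blank*. Each player reports on a *bundle* of $m$ disjoint blocks.

A *scheme* is a choice of powers of two $B,m$ with $mB\le n$ and $(2B+1)^m\le\max\{2^\ell,3\}$. It has one of two types, which fixes $t$ and an amplification factor $d$.

- **Forwarding:** $t=1$ and $d=1$.
- **Plurality:** this type requires $\lambda B\ge8$ and $B\le n^{1/4}$. We set $t=\lfloor\lambda B/4\rfloor$ and $d^2=\psi(\ln2B)$.

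When $\ell=1$ we have $B=m=1$, and two players simulate the three-valued report. The first says whether its report is $i$, and the second says whether its report is $i'$. The referee consults one of them at random and treats a "no" as a blank. This only halves the probability of a non-blank report.

Let $\rho=\min\{1,\lambda B\}$. Because of the shadows, a report is non-blank with probability at least $c_1\rho$ under every $p$, for an absolute constant $c_1>0$. Under $U_n$ this probability is at most $\rho$.

Given which reports are blank, the remaining reports are independent. To see this, condition on the block in which each sample falls. The non-blank reports on block $b$ have a common law $\pi_b$, which is uniform when $p=U_n$.

Define the *yield* of the scheme by
$$A=m\rho d^2/\lambda .$$
For a plurality scheme, $d^2\lesssim\lambda B$. Indeed, the second term of $\psi(\ln 2B)$ is $O(1)$ if $\lambda<B^{-1/2}$, and otherwise it is at most $\ln^2(2B)\lesssim\sqrt B\le\lambda B$. Together with (11), this shows that both types satisfy
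$$A\lesssim mB\le n,\qquad d\varepsilon\lesssim1. \tag{12}$$

**Lemma 7.3.** *(1) There is a scheme with $A\asymp mB\gtrsim r$ that is either a forwarding scheme or has $B=1$. (2) Either $R\lesssim r$, or there is a plurality scheme with $A\gtrsim R$.*

*Proof.* For any power of two $B\le\min\{n,\max\{1,2^{\ell-2}\}\}$, we can take $m\asymp\min\{n/B,\ \ell/\ln2B\}$.

(1) If $\lambda\ge8$, use plurality with $B=1$. Then $d^2\asymp\lambda$, and $A\asymp m\asymp\min\{n,\ell\}\asymp r$. If $\lambda<8$, use forwarding with $B\asymp\min\{2^\ell,1/\lambda\}$. Then $A\asymp mB\asymp\min\{n,\ell B/\ln2B\}\gtrsim r$.

(2) Let $\Lambda=\ln(e+1/\lambda)$. Dividing the third terms in the definitions of $R$ and $r$ gives
$$\frac Rr\le1+\frac{L\ln(1+1/\lambda)}{\ln^2(e+L/\lambda)}\le1+\frac L\Lambda . \tag{13}$$
So assume $L>100\Lambda$, and let $B$ be the largest power of two not exceeding $e^{L/10}$. Then $\lambda B\ge8$. Since $100\le L\le\ell$ and $n/\ell\ge e^L/2$, we also have $B\le2^{\ell-2}$, $B\le n^{1/4}$ and $\ell B\le n$. Thus $m\asymp\ell/L$, and $A\asymp\ell\psi(L)/(\lambda L)\ge R$. □

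Next we show that reports amplify the perturbation by a factor $d$. Let $\theta_b$ be the restriction of $\theta$ to block $b$, and let $c_0\le1$ be a small constant. In a forwarding scheme, call $i$ *useful* if $\theta_i<0$. In a plurality scheme, call $i$ *useful* if its block satisfies $d\|\theta_b\|_2\le c_0$.

Let $\vartheta_i=|\theta_i|$ for useful $i$, and $\vartheta_i=0$ otherwise. In both types, $d\vartheta_i\le1$. Let $g_b$ be the average of $\vartheta_i$ over the $B$ elements of block $b$.

**Lemma 7.4.** *All shadows in a block have the same probability $\pi'\le1/B$ under $\pi_b$. For every $i$ in the block, $\theta_i(\pi_b(i)-\pi')\ge0$. In a plurality scheme, each useful $i$ satisfies*
$$\pi'\gtrsim1/B,\qquad|\pi_b(i)-\pi'|\gtrsim d\vartheta_i/B. \tag{14}$$
*In both types, $\|\pi_b-U_{2B}\|_1\gtrsim dg_b$.*

*Proof.* The first statement holds by symmetry. Let $N$ be the histogram of the $t$ samples, and let $W$ be the reported value. Exchanging the labels of $i$ and a shadow $j$ gives
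$$\pi_b(i)=\mathbb E\big[\mathbf 1_{W=j}(1+\theta_i)^{N_j-N_i}\big].$$
Summing over the shadows,
$$B(\pi_b(i)-\pi')=\mathbb E\Big[\mathbf 1_{W\text{ is a shadow}}\big((1+\theta_i)^{N_W-N_i}-1\big)\Big]. \tag{15}$$
The exponent is nonnegative, which proves the statement about signs.

Consider a plurality scheme. Let $x=c_2d$ for a small constant $c_2$. Let $\mathcal E$ be the event that $W$ is a shadow and $N_W-N_i\ge x$. We first show that $\Pr[\mathcal E]\ge c$ when the $t$ samples are uniform on the block.

Each count then has mean $\mu=t/(2B)\asymp\lambda$. Since $d^2\lesssim t$, we have $x\le t/4$. By (1), $\phi(x)\lesssim c_2\ln2B$. For small $c_2$, Fact 2.1 therefore gives $\Pr[N_j\ge\mu+x]\gtrsim1/B$. (If $\mu+x<1$, this bound is trivial.)

By negative association, with constant probability some $j\ne i$ has $N_j\ge\mu+x$. This event is non-negatively correlated with $\{N_i\le\mu\}$, which also has constant probability. Given both events, $W$ is uniform over the values other than $i$, so it is a shadow with probability at least $1/2$. Hence $\Pr[\mathcal E]\ge c$.

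Now let $i$ be useful. The true law of a sample in the block has $\chi^2$-divergence at most $2\|\theta_b\|_2^2/B$ from uniform. So the $t$ samples have KL divergence at most $\lambda\|\theta_b\|_2^2/2\le c_0^2$ from uniform samples. For small $c_0$, Pinsker's inequality shows that $\mathcal E$ still has constant probability. This gives $\pi'\gtrsim1/B$. On $\mathcal E$, the integrand in (15) has absolute value at least $1-e^{-x|\theta_i|}\gtrsim d\vartheta_i$. This proves (14).

For the last statement, it suffices to show that each useful $i$ satisfies
$$\Big|\pi_b(i)-\frac1{2B}\Big|+\Big|\pi'-\frac1{2B}\Big|\gtrsim\frac{d\vartheta_i}B.$$
For plurality this follows from (14). For forwarding it follows from $\pi_b(i)=(1+\theta_i)\pi'$ and $-1\le\theta_i<0$. □

**Lemma 7.5.** *Fix a scheme and a partition of $[n]$ into blocks. The $\varepsilon$-far distributions that violate*
$$\sum_i\vartheta_i\ge\varepsilon n/2 \tag{16}$$
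*are detectable with $1/(s\sqrt n)$ players and private coins.*

*Proof.* For forwarding there are no such distributions, since the negative coordinates carry half of $\|\theta\|_1$.

For plurality, a block whose elements are not useful has
$$\|\theta_b\|_1\le\sqrt B\,\|\theta_b\|_2\le\sqrt B\,d\,\|\theta_b\|_2^2/c_0.$$
A violation of (16) thus forces $\xi\ge\xi_0:=c_0\varepsilon/(2d\sqrt B)$, and $\xi_0\le1$. By Corollary 7.2(1), this is detectable with
$$1+\frac{Bd^2}{\lambda ns}\lesssim1+\frac{B^2}{ns}\lesssim\frac1{s\sqrt n}$$
players. □

Each global term is at least $1/(s\sqrt n)$. We may therefore assume (16) from now on.

### 7.3 Simultaneous Testers

**Proposition 7.6.** *Fix a scheme and $M$ disjoint blocks, where $m$ divides $M$. The distributions for which $g_b$ has average at least $\varepsilon/4$ over these blocks are detectable with $\sqrt{MB}/(sA)$ players and private coins.*

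*Proof.* Split the blocks into bundles. For a large constant $K$, give each bundle
$$h=\Big\lceil\frac{K\sqrt{B/M}}{\rho d^2\varepsilon^2}\Big\rceil=\Big\lceil K\cdot\frac{mB}A\cdot\frac1{s\sqrt{MB}}\Big\rceil$$
players. By (11) and (12), the expression inside the ceiling is $\Omega(K)$. So $h\ge2$, and the total $hM/m$ is as claimed. Below, the implied constants do not depend on $K$.

Put
$$\tau=\rho h,\qquad T=\max\{2,\lfloor c_1\tau/2\rfloor\},\qquad\gamma=\min\{1,\tau^2\},\qquad v=\frac1{2B}\binom T2.$$
Then
$$\gamma vM\asymp\tau^2M/B\asymp K^2/(d\varepsilon)^4. \tag{17}$$

Call a block *live* if it receives at least $T$ non-blank reports. This has probability $\Omega(\gamma)$ under every $p$, and at most $\gamma$ under $U_n$. By negative association, the events that two different blocks are live are non-positively correlated.

For each live block, the referee counts the collisions among its first $T$ non-blank reports and subtracts $v$. Let $Z$ be the sum of these values. Given the live set, $Z$ has mean $0$ under $U_n$. Under $p$, Fact 2.2 and Lemma 7.4 show that its conditional mean $\Delta$ satisfies
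$$\Delta\gtrsim vX,\qquad\text{where }X=\sum_{b\text{ live}}(dg_b)^2.$$

By convexity, $\mathbb EX\gtrsim\gamma M(d\varepsilon)^2$. Each weight $(dg_b)^2$ is $O(\mathbb EX)$. This is clear if $\tau\ge1$, since then every block is live with constant probability. If $\tau<1$, it holds because the weights are at most $1$ and $\mathbb EX\gtrsim K^2B/(d\varepsilon)^2\gtrsim1$.

Thus $\operatorname{var}X\lesssim(\mathbb EX)^2$. By Paley–Zygmund, with probability at least an absolute constant $c_3$,
$$\Delta\ge\Delta_0:=cK^2/(d\varepsilon)^2 .$$

The referee rejects if more than $10\gamma M/c_3$ blocks are live, or if $Z\ge\Delta_0/2$. Under $U_n$, the first event has probability at most $c_3/10$. When it does not occur, Fact 2.2 bounds the conditional variance of $Z$ by
$$O\big(\gamma vM+(1+\sqrt{\gamma vM})\Delta+\Delta^{3/2}\big).$$
By (12) and (17), $\Delta_0\gtrsim K^2$ and $\Delta_0\gtrsim K\sqrt{\gamma vM}$. For large $K$, Chebyshev's inequality shows that $U_n$ is rejected with probability at most $c_3/4$, and $p$ with probability at least $c_3/2$. □

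**Private coins.** By Lemma 7.3, some scheme has $A\gtrsim R$. Apply Proposition 7.6 to a partition of $[n]$ into $M=n/B$ blocks. Its hypothesis follows from (16), and it uses $O(\sqrt n/(sR))$ players.

**Public coins.** Use the scheme of Lemma 7.3(1). In this scheme, whether an element is useful does not depend on the partition into blocks. By Corollary 7.2(3), the case $\xi\ge\varepsilon^2\sqrt A$ is detectable with $1/(s\sqrt A)$ players. So assume $\xi<\varepsilon^2\sqrt A$.

Publicly choose a uniformly random set of $mB$ elements. The average of $\vartheta_i$ over this set has mean at least $\varepsilon/2$, and variance at most $\xi/(mB)\lesssim\varepsilon^2$. With constant probability it is therefore at least $\varepsilon/4$. Split the set into $M=m$ blocks and apply Proposition 7.6. This uses $O(1/(s\sqrt A))=O(1/(s\sqrt r))$ players.

### 7.4 A Two-Round Tester

If $R\lesssim r$, the public-coin tester already achieves the sequential bound. Otherwise, take the plurality scheme of Lemma 7.3(2), for which $\rho=1$ and $A\gtrsim R\ge1$. Our budget is $k_0=1/(s\sqrt A)\gtrsim1$ players. Partition $[n]$ into blocks. As before, we may assume (16) and $\xi<\varepsilon^2\sqrt A$.

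Set
$$Q=mk_0=\frac{\sqrt A}{(d\varepsilon)^2},\qquad M=\min\{n/B,\ m\lceil k_0\rceil\},\qquad T=\lceil Q/M\rceil .$$
Then $MT\asymp Q$.

**Round one.** Publicly choose $M$ random blocks. Split them into bundles, and give each bundle $\lceil2T/c_1\rceil$ players. This uses $O(k_0)$ players. Call a chosen block *live* if it receives at least $T$ non-blank reports, and keep the first $T$ of them.

For an element $i$ of a live block, let $y_i$ be the number of kept reports equal to $i$ or $i'$. If $y_i>0$, set $w_i=+1$ or $w_i=-1$ according to whether $i$ or $i'$ was reported more often, breaking ties with public coins. All other $w_i$ are zero. The sets $S^\pm=\{i:w_i=\pm1\}$ have size at most
$$u=M\min\{T,B\}.$$
Put $\kappa=d\sqrt{\max\{1,T/B\}}$. Then
$$u\kappa^2=MTd^2\asymp\sqrt A/\varepsilon^2,\qquad\kappa\varepsilon\lesssim1. \tag{18}$$
The second relation is (12) when $T\le B$. When $T>B$ we must have $M=n/B$, so $u=n$ and $\kappa^2\varepsilon^2\asymp\sqrt A/n\lesssim1$.

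**Claim 7.7.** *With constant probability, $\langle w,\theta\rangle\gtrsim u\kappa\varepsilon^2$.*

*Proof.* If $M<n/B$, then $M\ge Q\gtrsim\sqrt A$, so the average of $g_b$ over the chosen blocks has variance at most $\xi/M\lesssim\varepsilon^2$. If $M=n/B$, this average is not random. In either case it is at least $\varepsilon/4$ with constant probability. Each chosen block is live with constant probability. Hence, with constant probability,
$$\sum_{i\text{ in live blocks}}\vartheta_i\gtrsim\varepsilon MB. \tag{19}$$
Condition on a live set satisfying (19). From now on, sums range over elements of live blocks.

Given all the $y_i$, the nonzero $w_i$ are independent. By Lemma 7.4, each is biased, at least weakly, towards the sign of $\theta_i$. We can therefore generate $w_i$ as follows. With probability equal to its bias, it is *forced* to equal the sign of $\theta_i$. Otherwise it is a fair sign. The unforced terms of $\langle w,\theta\rangle$ have a symmetric sum. So, given the forced set, with probability at least $1/2$,
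$$\langle w,\theta\rangle\ge\sum_{i\text{ forced}}|\theta_i|. \tag{20}$$

Let $i$ be useful. By (14), the event $\{y_i\ge\max\{1,cT/B\}\}$ has probability $\Omega(\min\{1,T/B\})$. Also by (14), each report in $\{i,i'\}$ has bias $\Omega(d\vartheta_i)$ in the correct direction. The majority of $y$ independent signs with bias $\eta$ has bias $\Omega(\min\{1,\eta\sqrt y\})$; see, e.g., [9, Lemma 1.4].

We may thus couple the variables so that $i$ is forced whenever $F_i=1$, where
$$F_i=\mathbf 1\big[y_i\ge\max\{1,cT/B\}\big]\cdot\zeta_i .$$
Here the $\zeta_i$ are independent Bernoulli variables with means $c\min\{1,\kappa\vartheta_i\}$. The $F_i$ are pairwise non-positively correlated, by negative association.

Let $X=\sum_i\vartheta_iF_i$. The function $x\min\{1,\kappa x\}$ dominates the increasing convex function $\kappa x^2/(1+\kappa x)$. Jensen's inequality, (18) and (19) give
$$\mathbb EX\gtrsim\min\{1,T/B\}\cdot MB\cdot\kappa\varepsilon^2=u\kappa\varepsilon^2 .$$

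It remains to check that $\operatorname{var}X\lesssim(\mathbb EX)^2$.

- If $T\le B$, then $\kappa=d$, and (18) gives $\mathbb EX\gtrsim\sqrt A/d\gtrsim\max_i\vartheta_i$. Also $\operatorname{var}X\le\max_i\vartheta_i\cdot\mathbb EX$.
- If $T>B$, then $u=n$, and (18) gives $(\mathbb EX)^2\gtrsim n\varepsilon^2\sqrt A\ge\|\theta\|_2^2\ge\operatorname{var}X$.

Paley–Zygmund and (20) complete the proof. □

**Round two.** We have $\langle w,\theta\rangle=\theta(S^+)-\theta(S^-)$. By Claim 7.7, with constant probability one of the two sets satisfies $|\theta(S^\pm)|\ge G:=cu\kappa\varepsilon^2$. By (18), $G\lesssim u$.

Fresh players compute $S^+$ and $S^-$ from the transcript. They test both sets using Corollary 7.2(2), repeated until its error is a small enough constant. By (18), the number of players needed is of order
$$1+\frac u{\lambda G^2}\asymp1+\frac1{\lambda u\kappa^2\varepsilon^4}\asymp\frac1{s\sqrt A}\lesssim\frac1{s\sqrt R}.$$
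Under $U_n$ this round rarely rejects, whatever the sets are. This completes the proof of Theorem 1.1. □

### 7.5 Proofs of the Corollaries

*Proof of Corollary 1.2.* Since $q\le\sqrt n$, inequality (13) gives $R\lesssim r$. The assumption on $\ell$ gives $r\le2q^2$. So $n/(q\sqrt R)\gtrsim n/q^2$, and Theorem 1.1 yields $k_{\rm seq}\gtrsim n/q^2$. On the other hand, $k_{\rm seq}\le k_{\rm pub}\le k_{\rm priv}\lesssim n/q^2$. Here the implied constants depend on $\varepsilon$. □

*Proof of Corollary 1.3.* By Theorem 1.1, the ratio is $O(1+\sqrt{R/r})$. The middle expression in (13) is at most $1+L/\ln(e+L)$. For $\lambda\le1$ this is immediate. For $\lambda\ge1$, use $\ln(1+1/\lambda)\le1/\lambda$ and the monotonicity of $z/\ln(e+z)$. Since $L\le\ln(e+n)$, the upper bound follows. Inequality (13) also gives $R\lesssim r$ when $q\le n^{0.99}$ or $q\ge n\ln n$.

For the lower bound, take $q=\lceil n/\ln n\rceil$, $\ell=\lceil\ln n\rceil$ and $\varepsilon=1/n$. Then
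$$r\asymp\frac{\ln^2n}{\ln\ln n},\qquad R\asymp\frac{\ln^3n}{(\ln\ln n)^2}.$$
In both models the global term is larger than $1$ and smaller than the local term. The ratio is therefore $\Theta(\sqrt{R/r})=\Theta(\sqrt{\log n/\log\log n})$. □
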